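\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{Scaling Expansions in Neural Actor Critic Algorithms:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online Actor-Critic algorithm with shallow networks of width $N$, normalized by $1/N^\beta$ with $\beta\in(1/2,1)$. Georgoudios, Sirignano and Spiliopoulos expand the network outputs in powers of $N^{\beta-1}$, ending with a Gaussian term of order $N^{\frac12-\beta}$. We give a short, self-contained proof that treats all orders at once. Finitely many rescaled averages over the neurons solve, up to a small error, an ODE that involves neither $N$ nor $\beta$. The proposed expansion solves the same ODE up to a small error, and Gr\"onwall's inequality compares the two. The resulting estimate is uniform over bounded time intervals and holds in every $L^q$, also for the Gaussian term. We correct some of the original formulas for the coefficients, and we determine how many derivatives of the activation function the expansion requires.
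\end{abstract}

\section{Introduction}

Actor-critic methods \cite{KT} are a standard tool of reinforcement learning. An actor proposes a policy, a critic estimates its value, and both learn from data that the actor itself generates. When the two models are neural networks, the trained outputs depend on a random initialization and on the normalization of the networks, and one would like to quantify both effects.

We study this question for the shallow networks
\begin{equation}\label{eq:networks}
Q^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N C^i\sigma(W^i\cdot(x,a)),\qquad
P^N(x,a)=\frac1{N^\beta}\sum_{i=1}^N B^i\sigma(U^i\cdot(x,a)),
\end{equation}
trained online by stochastic gradient descent. Write $Y^N_t=(Q^N_t,P^N_t)$ for the critic and actor outputs after $\lfloor Nt\rfloor$ steps. The main theorem of Georgoudios, Sirignano and Spiliopoulos \cite[Theorem 3.1]{GSS} asserts that for $\beta\in\left(\frac{2n-1}{2n},\frac{2n+1}{2n+2}\right]$,
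\begin{equation}\label{eq:expansion}
Y^N_t\approx Y^{(0)}_t+N^{\beta-1}Y^{(1)}_t+\dots+N^{(n-1)(\beta-1)}Y^{(n-1)}_t+N^{\frac12-\beta}\widehat Y^{(n)}_t .
\end{equation}
The terms $Y^{(m)}$ solve deterministic ODEs and describe the bias. The last term solves an ODE with a Gaussian initial condition and describes the variance.

Our purpose is to prove \eqref{eq:expansion} by a short argument, for every $n$ and with the right endpoints included. The statement printed in \cite{GSS} needs two repairs. First, some of its formulas for the coefficients omit terms of the chain rule; see Section \ref{sec:comparison}. Second, it assumes only $\sigma\in C^3_b$. We use $\sigma\in C_b^{n+1}$, which follows from that assumption when $\beta\le5/6$ and holds for every $n$ for the sigmoid. For each $\beta>5/6$ we give an example in which the expansion is false under $C^3_b$, and even under $C_b^n$.

The closest earlier work is \cite{GSS}, which contains the only previous proof of \eqref{eq:expansion} that we know of. Expansions of this form, and the recursion for their coefficients, go back to Yu and Spiliopoulos \cite{YS1,YS2}, who treat regression with smooth activation functions. The limit ODE of the actor-critic algorithm is derived in \cite{WS} for tabular models and in \cite{LSW} for networks with $\beta=1/2$.

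The proof in \cite{GSS} proceeds by induction on the order. At each order it follows eight error processes: two outputs, two policies, two stationary measures and two empirical measures. It then obtains the last term through relative compactness and uniqueness of limit points. Three observations make these steps unnecessary.

The first is that the outputs, the tangent kernel and finitely many higher kernels form an almost closed system. This is the truncated neural tangent hierarchy of Huang and Yau \cite{HY}; see also \cite{DG}. We weight its levels by powers of $\eps=N^{\beta-1}$, the inverse of the lazy training scale of \cite{COB}. The averaged system is then a fixed ODE, and $N$ and $\beta$ enter only through its initial condition.

The second is that a single matrix inverse, a form of Kemeny's fundamental matrix \cite{Kem}, handles the Markovian sampling. It gives the classical fact that stationary measures depend smoothly on the transition matrix (cf.\ \cite{Sch}), so they need no expansion of their own. It also solves the Poisson equation, which we use in the usual way \cite{BMP}, as do \cite{WS,LSW,GSS}.

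The third is the standard principle that two approximate solutions of a Lipschitz ODE stay close. It lets us insert the entire expansion into the ODE and estimate the remainder once. Weak convergence then reduces to the central limit theorem at time zero.

Section \ref{sec:model} describes the algorithm and Section \ref{sec:results} states the results. The complete proof is in Section \ref{sec:proof}. Appendix \ref{sec:example} contains the example on smoothness and is not used in the proof.

\section{The Actor-Critic Model and Assumptions}\label{sec:model}

Consider a Markov decision process with states $\mathcal X\subset\R^{d_x}$, actions $\mathcal A\subset\R^{d_a}$, reward $r$, transition probabilities $p$, initial distribution $\rho_0$ and discount factor $\gamma\in(0,1)$. We write $\xi=(x,a)$ for the elements of $\cS=\mathcal X\times\mathcal A$. A policy $g$ defines two transition matrices on $\cS$,
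\[
\Pi^g(\xi,\xi')=p(x'|\xi)\,g(\xi'),\qquad
\tilde\Pi^g(\xi,\xi')=\big(\gamma p(x'|\xi)+(1-\gamma)\rho_0(x')\big)\,g(\xi').
\]

\begin{assumption}\label{as:mdp}
The set $\cS$ is finite. For every strictly positive policy $g$, the matrices $\Pi^g$ and $\tilde\Pi^g$ have unique stationary distributions $\pi^g$ and $\tilde\pi^g$.
\end{assumption}

\begin{assumption}\label{as:init}
The initial parameters $C_0^i,W_0^i,B_0^i,U_0^i$, $i\le N$, are independent, with laws that do not depend on $i$ or $N$. The variables $C_0^i$ and $B_0^i$ are bounded and have mean zero.
\end{assumption}

Both are assumed in \cite{GSS}, where $\tilde\pi^g$ is denoted by $\sigma^g_{\rho_0}$. We will not need the Lipschitz assumption made there on the stationary measures, nor any moment of $W_0^i$ or $U_0^i$. We write $\sigma\in C_b^m$ if $\sigma$ and its first $m$ derivatives are bounded and continuous.

As in \cite{GSS}, fix $\alpha>0$ and take $\zeta_t=1/(1+t)$ and $\eta_t=1/(1+\log^2(1+t))$. Let $Q_k,P_k$ be the networks \eqref{eq:networks} after $k$ steps, and put $t_k=k/N$. The actor's policy and the exploration policy are
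\begin{equation}\label{eq:policy}
f_k(x,a)=\frac{e^{P_k(x,a)}}{\sum_{a'}e^{P_k(x,a')}},\qquad
g_k=\frac{\eta_{t_k}}{|\mathcal A|}+(1-\eta_{t_k})f_k .
\end{equation}
The critic and the actor use samples $\xi_k$ and $\tilde\xi_k=(\tilde x_k,\tilde a_k)$, started from $\rho_0$. Let $\cF_k$ be generated by the initial parameters and the samples up to step $k$. Given $\cF_k$, the sample $\xi_{k+1}$ has law $\Pi^{g_k}(\xi_k,\cdot)$ and $\tilde\xi_{k+1}$ has law $\tilde\Pi^{g_k}(\tilde\xi_k,\cdot)$. The updates are
\begin{align*}
(C^i_{k+1},W^i_{k+1})&=(C^i_k,W^i_k)+\alpha N^{2\beta-2}\big(r(\xi_k)+\gamma Q_k(\xi_{k+1})-Q_k(\xi_k)\big)\nabla_{(C^i,W^i)}Q_k(\xi_k),\\
(B^i_{k+1},U^i_{k+1})&=(B^i_k,U^i_k)+\zeta_{t_k}N^{2\beta-2}\,Q_k(\tilde\xi_k)\,\nabla_{(B^i,U^i)}\log f_k(\tilde\xi_k).
\end{align*}

We treat the two networks as one. Set
\[
\eps=N^{\beta-1},\qquad \delta=N^{\frac12-\beta},\qquad\text{so that}\quad \eps\delta=N^{-1/2}.
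\]
Let $I$ consist of two disjoint copies of $\cS$, and let $Y_k=(Q_k,P_k)\in\R^I$ and $Y_t^N=Y_{\lfloor Nt\rfloor}$. Let $\nu_k^N$ be the empirical measure of the points $z_k^i=(C_k^i,W_k^i,B_k^i,U_k^i)$, and let $\nu$ be the law of $z_0^1$. For $z=(c,w,b,u)$ define
\[
\varphi_0(z)=\Big(\big(c\,\sigma(w\cdot\xi)\big)_{\xi\in\cS},\ \big(b\,\sigma(u\cdot\xi)\big)_{\xi\in\cS}\Big)\in\R^I .
\]
With $\langle\cdot,\cdot\rangle$ denoting integration, the algorithm becomes
\begin{equation}\label{eq:algorithm}
Y_k=\eps^{-1}\langle\varphi_0,\nu_k^N\rangle,\qquad
z^i_{k+1}=z^i_k+\frac{\eps}{N}\,D\varphi_0(z_k^i)^\top H_k ,
\end{equation}
where $H_k=(H_k^Q,H_k^P)\in\R^I$ is given by
\begin{equation}\label{eq:H}
\begin{aligned}
H_k^Q(\xi)&=\alpha\,\one\{\xi=\xi_k\}\big(r(\xi_k)+\gamma Q_k(\xi_{k+1})-Q_k(\xi_k)\big),\\
H_k^P(x,a)&=\zeta_{t_k}Q_k(\tilde\xi_k)\,\one\{x=\tilde x_k\}\big(\one\{a=\tilde a_k\}-f_k(x,a)\big).
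\end{aligned}
\end{equation}
For $t\ge0$ and $y=(Q,P)\in\R^I$, define $f$ and $g$ from $(t,P)$ as in \eqref{eq:policy}. Averaging \eqref{eq:H} over the stationary chains gives $\bar H(t,y)\in\R^I$, with components
\begin{equation}\label{eq:Hbar}
\begin{aligned}
\bar H^Q(\xi)&=\alpha\,\pi^g(\xi)\,(r+\gamma\Pi^gQ-Q)(\xi),\\
\bar H^P(x,a)&=\zeta_t\sum_{a'}\tilde\pi^g(x,a')\,Q(x,a')\big(\one\{a=a'\}-f(x,a)\big).
\end{aligned}
\end{equation}
The function $\bar H$ grows at most linearly in $y$, and it is $C^\infty$ by Lemma \ref{lem:markov}. We write $D\bar H$ for its derivative in $y$.

Finally, $Y_0=\delta G^N$, where $G^N=N^{-1/2}\sum_i\varphi_0(z_0^i)$. The summands are i.i.d., bounded and centered. Hence $G^N$ converges in distribution to a centered Gaussian vector $G$ with covariance $\langle\varphi_0\varphi_0^\top,\nu\rangle$. This is the pair $(\mathcal G,\mathcal H)$ of \cite{GSS}.

\section{Main Results}\label{sec:results}

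Fix $T<\infty$ and $1\le q<\infty$. We write $|X|_T=\sup_{t\le T}|X_t|$, and $\|\cdot\|_q$ for the $L^q$ norm. The letter $K$, and the constants implied by $O(\cdot)$, are deterministic and independent of $N$, of the neuron, of $t\le T$ and of $k\le NT$. The functions $Y^{(m)}=(Q^{(m)},P^{(m)})$ and the matrices $J_t$ are defined in Section \ref{sec:terms}. They are deterministic and depend on neither $N$ nor $\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mdp} and \ref{as:init} hold. Let $n\ge1$, $\beta\in\left(\frac{2n-1}{2n},\frac{2n+1}{2n+2}\right]$ and $\sigma\in C_b^{n+1}$. Then \eqref{eq:expansion} holds as $N\to\infty$, in the following sense.
\begin{enumerate}
\item[(i)] For $0\le m<n$,
\[
\bigg\|\,\Big|\eps^{-m}\Big(Y^N-\sum_{l<m}\eps^lY^{(l)}\Big)-Y^{(m)}\Big|_T\bigg\|_q\le K\big(\eps+\delta\eps^{-m}\big)\longrightarrow0 .
\]
\item[(ii)] The process $\delta^{-1}\big(Y^N-\sum_{m<n}\eps^mY^{(m)}\big)$ converges weakly in $D([0,T];\R^I)$ to
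\[
\widehat Y_t^{(n)}=J_tG+\one\big\{\beta=\tfrac{2n+1}{2n+2}\big\}\,Y_t^{(n)} .
\]
\end{enumerate}
\end{theorem}

These are the two modes of convergence that give \eqref{eq:expansion} its meaning in \cite{GSS}, except that in (i) the supremum over time is now inside the expectation. Both follow from one estimate, in which $n$ and $\beta$ are unrelated.

\begin{proposition}\label{prop:estimate}
Let Assumptions \ref{as:mdp} and \ref{as:init} hold. Let $n\ge1$, $\beta\in(\frac12,1)$ and $\sigma\in C_b^{n+1}$. Then
\begin{equation}\label{eq:estimate}
\bigg\|\,\Big|Y^N-\sum_{m=0}^n\eps^mY^{(m)}-\delta JG^N\Big|_T\bigg\|_q\le K\delta(\eps+\delta)+o(\eps^n).
\end{equation}
\end{proposition}

\begin{remark}
In the setting of Theorem \ref{thm:main} the right side of \eqref{eq:estimate} is $o(\delta)$. Taking $q=2$ gives $\operatorname{Cov}(Y_t^N)=N^{1-2\beta}\big(J_t\operatorname{Cov}(G)J_t^\top+o(1)\big)$, which weak convergence alone does not imply. Also, \eqref{eq:estimate} yields the inequality in (i) for every $\beta\in(\frac12,1)$. With $n=2$, this recovers the zeroth and first order rates of \cite{GSS} for the outputs under the original assumption $\sigma\in C_b^3$.
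\end{remark}

\subsection{The terms of the expansion}\label{sec:terms}

For $0\le j\le n$ define
\[
\varphi_{j+1}=D\varphi_j\,D\varphi_0^\top,\qquad A_{j+1}=\langle\varphi_{j+1},\nu\rangle .
\]
Thus $\varphi_j$ is an array with $j+1$ indices in $I$, and $A_1$ is the tangent kernel at initialization. The product of an array and a vector of $\R^I$ always means contraction in the last index. By induction, the entries of $\varphi_j$ are polynomials in $c$, $b$, $\sigma^{(l)}(w\cdot\xi)$ and $\sigma^{(l)}(u\cdot\xi)$ with $l\le j$. Therefore, for $j\le n+1$,
\begin{equation}\label{eq:regularity}
\varphi_j\in C_b^{\,n+1-j}\quad\text{on every strip }\{z:|c|+|b|\le R\}.
\end{equation}

Put $A^{(0)}_{j,t}=A_j$. For $0\le m\le n$, the coefficients are defined by
\begin{align}
h_t^{(m)}&=\frac1{m!}\frac{d^m}{d\tau^m}\Big|_{\tau=0}\bar H\Big(t,\sum_{l\le m}\tau^lY_t^{(l)}\Big),\label{eq:h}\\
\dot Y_t^{(m)}&=\sum_{i+l=m}A_{1,t}^{(i)}\,h_t^{(l)},\qquad Y_0^{(m)}=0,\label{eq:Ym}\\
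\dot A_{j,t}^{(m)}&=\sum_{i+l=m-1}A_{j+1,t}^{(i)}\,h_t^{(l)},\qquad A_{j,0}^{(m)}=0\qquad(j,m\ge1,\ j+m\le n+1).\label{eq:Am}
\end{align}
For $m=0$ this is the limit equation $\dot Y_t^{(0)}=A_1\bar H(t,Y_t^{(0)})$. It has a unique global solution because $\bar H$ is smooth and of linear growth. The matrix $J_t$ solves its linearization,
\begin{equation}\label{eq:J}
\dot J_t=A_1D\bar H(t,Y_t^{(0)})\,J_t,\qquad J_0=\mathrm{Id}.
\end{equation}
For $m\ge1$, the right side of \eqref{eq:Am} involves only lower orders. The right side of \eqref{eq:Ym} is then $A_1D\bar H(t,Y_t^{(0)})Y_t^{(m)}$ plus a known function. So all the coefficients exist, are unique and are $C^1$ on $[0,T]$.

This linear structure also identifies $\widehat Y^{(n)}$ as the solution of an ODE with the random initial condition $G$. The ODE is \eqref{eq:Ym} with $m=n$ if $\beta=\frac{2n+1}{2n+2}$, and it is the linear equation in \eqref{eq:J} otherwise.

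\subsection{Comparison with the original formulas}\label{sec:comparison}

The matrix $\varphi_1$ has two diagonal blocks, each given by the kernel $B_{\xi,\xi'}$ of \cite{GSS}, and the step from $\varphi_j$ to $\varphi_{j+1}$ is their operation $h\mapsto C^h_\xi$. In their notation, the nonzero entries of $A_{j,t}^{(m)}$ are those of $\varphi_j$ tested against $v_t^{(m)}$ or $\mu_t^{(m)}$. Let $f^{(m)},g^{(m)},\pi^{(m)},\tilde\pi^{(m)}$ be the Taylor coefficients of $f,g,\pi^g,\tilde\pi^g$, formed as in \eqref{eq:h}. By the product rule, \eqref{eq:Ym} reads
\begin{align*}
\dot Q_t^{(m)}(\xi)&=\alpha\sum\big[r(\xi')\one\{m_1=0\}+\gamma Q_t^{(m_1)}(\xi'')-Q_t^{(m_1)}(\xi')\big]\\
&\hspace{6em}\times\langle B_{\xi,\xi'},v_t^{(m_2)}\rangle\,g_t^{(m_3)}(\xi'')\,\pi_t^{(m_4)}(\xi')\,p(x''|\xi'),\\
\dot P_t^{(m)}(\xi)&=\zeta_t\sum Q_t^{(m_1)}(\xi')\,\langle B_{\xi,\xi'}-B_{\xi,(x',a'')},\mu_t^{(m_2)}\rangle\,f_t^{(m_3)}(x',a'')\,\tilde\pi_t^{(m_4)}(\xi').
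\end{align*}
The sums run over $m_1+\dots+m_4=m$ and over the primed variables. In the same way, \eqref{eq:Am} is the recursion for $v^{(m)}$ and $\mu^{(m)}$. These are the equations of \cite[Section 3]{GSS}, with the following corrections.
\begin{enumerate}
\item For $m\ge2$, the formula for $f^{(m)}$ given there involves only $P^{(1)}$, while the chain rule gives further terms. For example, with $S$ the softmax map, $f^{(2)}=DS\,P^{(2)}+\frac12D^2S\,[P^{(1)},P^{(1)}]$.
\item For $\beta<\frac{2n+1}{2n+2}$, the equation for the last term in \cite[Section 3.3]{GSS} omits the derivative of $\bar H$ in $P$, although the equation for $n=1$ in \cite[Section 3.2]{GSS} keeps it. This derivative does not vanish in general. With one state, two actions and $r\equiv1$, we have $\partial_P\bar H^Q(t,Y_t^{(0)})=\alpha(1-\eta_t)(DS(0)+O(t))\ne0$ for small $t>0$.
\item Some misprints are removed, such as the plus sign between the two kernels in the higher order actor equations and the minus sign in the first correction to the stationary measures.
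\end{enumerate}
Since the limits in Theorem \ref{thm:main} are unique, these corrections are forced wherever they change the result.

\section{Proof of the Asymptotic Expansion}\label{sec:proof}

We use one martingale inequality, a special case of the Burkholder--Davis--Gundy inequality \cite{Bur}. If $D_0,\dots,D_{L-1}$ are real martingale differences with $|D_k|\le R$, then
\begin{equation}\label{eq:BDG}
\Big\|\max_{l\le L}\Big|\sum_{k<l}D_k\Big|\,\Big\|_q\le c_qR\sqrt L ,
\end{equation}
where $c_q$ depends only on $q$.

\subsection{Analysis of the Stationary Measures}

\begin{lemma}\label{lem:markov}
Let $\Pi$ be a finite stochastic matrix with a unique stationary distribution $\pi$, written as a row, and let $\one$ be the column of ones. Then $\Gamma=\mathrm{Id}-\Pi+\one\one^\top$ is invertible and $\pi=\one^\top\Gamma^{-1}$. For every column $h$, the vector $\psi=\Gamma^{-1}h$ solves
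\begin{equation}\label{eq:poisson}
\psi-\Pi\psi=h-(\pi h)\one .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $v\Gamma=0$. Multiplying by $\one$ gives $v\one=0$, so $v\Pi=v$. Entrywise $|v|\le|v|\Pi$, and both sides have the same sum, so $|v|$ is invariant too. The positive and negative parts of $v$ are therefore multiples of $\pi$. They have equal mass, so $v=0$. Finally, $\pi\Gamma=\one^\top$. This gives the formula for $\pi$, and it gives $\one^\top\psi=\pi h$, which turns $\Gamma\psi=h$ into \eqref{eq:poisson}.
\end{proof}

The policy $g$ in \eqref{eq:Hbar} is strictly positive and smooth in $(t,y)$. By Cramer's rule, $\Gamma^{-1}$ is smooth in $(t,y)$ for both chains. Hence so are $\pi^g$, $\tilde\pi^g$ and $\bar H$.

\subsection{Pre-Limit Equations}

Let $\Omega_N=\{|Y_0|\le1\}$. This event belongs to $\cF_0$.

\begin{lemma}\label{lem:apriori}
For $k\le NT$, all the points $z_k^i$ lie in a fixed strip, and $|Y_k|\le K(1+|Y_0|)$. On $\Omega_N$,
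\[
Y_k=O(1),\qquad H_k=O(1),\qquad z_{k+1}^i-z_k^i=O(\eps/N).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $|H_k|\le K(1+|Y_k|)$. Let $R_k=1+\max_i(|C_k^i|+|B_k^i|)$. Then $\eps|Y_k|\le KR_k$, so $\eps|H_k|\le KR_k$. Since $\partial_c\varphi_0$ and $\partial_b\varphi_0$ are bounded, \eqref{eq:algorithm} gives $R_{k+1}\le(1+K/N)R_k$. Thus $R_k=O(1)$.

The resulting strip is convex and $D\varphi_0$ is bounded on it. So \eqref{eq:algorithm} gives $|z_{k+1}^i-z_k^i|\le K\eps(1+|Y_k|)/N$, and then $|Y_{k+1}-Y_k|\le K(1+|Y_k|)/N$. Iterating, $1+|Y_k|\le e^{KT}(1+|Y_0|)$. The bounds on $\Omega_N$ follow.
\end{proof}

We follow the algorithm through the vector $Z_k=(Z_k^0,\dots,Z_k^{n+1})$, where
\[
Z_k^j=\eps^{j-1}\langle\varphi_j,\nu_k^N\rangle\quad(0\le j\le n),\qquad Z_k^{n+1}=\eps^n\langle\varphi_{n+1},\nu_0^N\rangle .
\]
Note that $Z_k^0=Y_k$, and that the last component is frozen at its initial value. For $h\in\R^I$ set
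\[
\Lambda(Z)h=(Z^1h,\dots,Z^{n+1}h,0),\qquad F(t,Z)=\Lambda(Z)\bar H(t,Z^0).
\]
The vector field $F$ is smooth, lives on a fixed finite dimensional space, and does not depend on $N$ or $\beta$.

\begin{lemma}\label{lem:prelimit}
There are random variables $0\le\omega_N\le K$ with $\|\omega_N\|_q\to0$ such that, on $\Omega_N$, we have $Z_k=O(1)$ and
\begin{equation}\label{eq:step}
Z_{k+1}-Z_k=\frac1N\Big(\Lambda(Z_k)H_k+O\big(N^{-1}+\eps^n\omega_N\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The bound on $Z_k$ follows from Lemma \ref{lem:apriori} and \eqref{eq:regularity}. For $j\le n$, \eqref{eq:algorithm} gives
\[
Z^j_{k+1}-Z^j_k=\frac{\eps^j}{N}\bigg(\frac1N\sum_{i=1}^N\int_0^1D\varphi_j\big(z_k^i+\theta(z_{k+1}^i-z_k^i)\big)\,D\varphi_0(z_k^i)^\top d\theta\bigg)H_k .
\]
If $j<n$, then $D\varphi_j$ is Lipschitz on the strip, so the integrand is $\varphi_{j+1}(z_k^i)+O(1/N)$. This proves \eqref{eq:step} for these components.

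Let $j=n$. By Lemma \ref{lem:apriori}, both arguments in the integrand are within distance $K\eps$ of $z_0^i$. The integrand therefore differs from $\varphi_{n+1}(z_0^i)$ by at most $\omega(z_0^i,\eps)$, where
\[
\omega(z,\eps)=\sup_{|z'-z|,\,|z''-z|\le K\eps}\big|D\varphi_n(z')D\varphi_0(z'')^\top-\varphi_{n+1}(z)\big| .
\]
By \eqref{eq:regularity}, this function is bounded on the strip and tends to $0$ pointwise as $\eps\to0$. Take $\omega_N=\frac1N\sum_i\omega(z_0^i,\eps)$. Then $\|\omega_N\|_q\le\|\omega(z_0^1,\eps)\|_q\to0$ by dominated convergence.
\end{proof}

We sum \eqref{eq:step} and replace the Riemann sum of $F$ by an integral, at a cost $O(1/N)$. On $\Omega_N$ this gives
\begin{equation}\label{eq:prelimit}
Z_{\lfloor Nt\rfloor}=Z_0+\int_0^tF(s,Z_{\lfloor Ns\rfloor})\,ds+M_t+O\big(N^{-1}+\eps^n\omega_N\big),
\end{equation}
where
\[
M_t=\frac1N\sum_{k<\lfloor Nt\rfloor}\Lambda(Z_k)\big(H_k-\bar H(t_k,Y_k)\big).
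\]

\subsection{Analysis of the Martingale Terms}

\begin{lemma}\label{lem:noise}
We have $\big\|\one_{\Omega_N}|M|_T\big\|_q\le KN^{-1/2}$.
\end{lemma}

\begin{proof}
Fix $\ell\in I$ and an entry $\lambda_k$ of the matrix $\Lambda(Z_k)$. It suffices to show that the partial sums of $\one_{\Omega_N}\lambda_k(H_{k,\ell}-\bar H_\ell(t_k,Y_k))$ have maximal modulus $O(\sqrt N)$ in $L^q$.

Let $(s_k,\Pi,\pi)$ stand for $(\xi_k,\Pi^g,\pi^g)$ if $\ell$ is a critic index, and for $(\tilde\xi_k,\tilde\Pi^g,\tilde\pi^g)$ otherwise. By \eqref{eq:H} and \eqref{eq:Hbar}, there is a smooth function $h(t,y)\in\R^{\cS}$ with
\[
\mathbb E[H_{k,\ell}\mid\cF_k]=h(t_k,Y_k)(s_k),\qquad \pi h=\bar H_\ell .
\]
Let $\psi_k$ be the value of $\Gamma^{-1}h$ at $(t_k,Y_k)$. By \eqref{eq:poisson}, the $\cF_{k+1}$-measurable variable
\[
D_k=H_{k,\ell}-\bar H_\ell(t_k,Y_k)+\psi_k(s_{k+1})-\psi_k(s_k)
\]
satisfies $\mathbb E[D_k\mid\cF_k]=0$. With $\chi_k=\lambda_k\psi_k$, we have
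\[
\lambda_k\big(H_{k,\ell}-\bar H_\ell(t_k,Y_k)\big)=\lambda_kD_k+\big[\chi_k(s_k)-\chi_{k+1}(s_{k+1})\big]+(\chi_{k+1}-\chi_k)(s_{k+1}).
\]
Here $\chi_k$ is a smooth function of $(t_k,Z_k)$. So on $\Omega_N$, Lemma \ref{lem:prelimit} gives $\chi_k=O(1)$ and $\chi_{k+1}-\chi_k=O(1/N)$. The bracket telescopes, and the partial sums of the last two terms are $O(1)$. The variables $\one_{\Omega_N}\lambda_kD_k$ are uniformly bounded martingale differences, so \eqref{eq:BDG} completes the proof.
\end{proof}

\subsection{Analysis of the Limit Candidate}

We assemble the coefficients of Section \ref{sec:terms} into a candidate $V_t$ for $Z_{\lfloor Nt\rfloor}$:
\[
V_t^0=\sum_{m=0}^n\eps^mY_t^{(m)}+J_tY_0,\qquad
V_t^j=\sum_{m=0}^{n+1-j}\eps^{j-1+m}A_{j,t}^{(m)}\quad(1\le j\le n+1).
\]

\begin{lemma}\label{lem:candidate}
Let $\Delta_N=\eps^{n+1}+\eps|Y_0|+|Y_0|^2$. On $\Omega_N$ we have $V_t=O(1)$ and $\dot V_t=F(t,V_t)+O(\Delta_N)$.
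\end{lemma}

\begin{proof}
The coefficients are bounded on $[0,T]$, so $V_t=O(1)$. Taylor's formula, first in the increment $J_tY_0$ and then in $\eps$, gives
\[
\bar H(t,V_t^0)=\sum_{l=0}^n\eps^lh_t^{(l)}+D\bar H(t,Y_t^{(0)})J_tY_0+O(\Delta_N).
\]
For $0\le j\le n$, multiply by $V_t^{j+1}=\sum_{i\le n-j}\eps^{j+i}A^{(i)}_{j+1,t}$. Terms containing $\eps^{n+1}$ or $\eps Y_0$ are $O(\Delta_N)$, so
\[
V_t^{j+1}\bar H(t,V_t^0)=\sum_{i+l\le n-j}\eps^{j+i+l}A_{j+1,t}^{(i)}h_t^{(l)}+\one\{j=0\}A_1D\bar H(t,Y_t^{(0)})J_tY_0+O(\Delta_N).
\]
The explicit terms on the right add up to $\dot V_t^j$, by \eqref{eq:Ym} and \eqref{eq:J} if $j=0$ and by \eqref{eq:Am} if $j\ge1$. The last component $V_t^{n+1}=\eps^nA_{n+1}$ is constant, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:estimate} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Proposition \ref{prop:estimate}]
Since $Y_0=\delta G^N$, we have to estimate $|Y^N-V^0|_T$. On $\Omega_N$, both $Z$ and $V$ stay in a fixed ball, where $F$ is Lipschitz. Subtract the integrated form of Lemma \ref{lem:candidate} from \eqref{eq:prelimit} and apply Gr\"onwall's inequality to $|Z_{\lfloor Nt\rfloor}-V_t|$. For the zeroth component we obtain
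\begin{equation}\label{eq:gronwall}
|Y^N-V^0|_T\le K\big(|Z_0-V_0|+\one_{\Omega_N}|M|_T+N^{-1}+\eps^n\omega_N+\Delta_N\big).
\end{equation}
Outside $\Omega_N$ we have $|Y_0|>1$, and Lemma \ref{lem:apriori} gives $|Y^N-V^0|_T\le K(1+|Y_0|)\le2K\Delta_N$. So \eqref{eq:gronwall} holds there too.

Now take $L^q$ norms. We have $Z_0^0=V_0^0$ and $Z_0^j-V_0^j=\eps^{j-1}\langle\varphi_j,\nu_0^N-\nu\rangle$ for $j\ge1$. Applied to bounded i.i.d.\ summands, \eqref{eq:BDG} gives $\|Z_0-V_0\|_q\le KN^{-1/2}$ and $\|Y_0\|_{2q}\le K\delta$. Hence $\|\Delta_N\|_q\le K(\eps^{n+1}+\eps\delta+\delta^2)$. Lemmas \ref{lem:prelimit} and \ref{lem:noise} bound the other terms. Since $N^{-1/2}=\eps\delta$, this proves \eqref{eq:estimate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\delta=\eps^{\vartheta}$, where $\vartheta=(\beta-\frac12)/(1-\beta)$. The condition on $\beta$ says that $n-1<\vartheta\le n$, with equality exactly at the right endpoint.

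For $m<n$, \eqref{eq:estimate} and $\|G^N\|_q\le K$ show that $|Y^N-\sum_{l\le m}\eps^lY^{(l)}|_T$ has $L^q$ norm at most $K(\eps^{m+1}+\delta)$. Dividing by $\eps^m$ gives (i), because $\vartheta>m$.

For (ii), divide \eqref{eq:estimate} by $\delta\ge\eps^n$. Then
\[
\delta^{-1}\Big(Y^N-\sum_{m<n}\eps^mY^{(m)}\Big)-JG^N-\eps^{n-\vartheta}Y^{(n)}\longrightarrow0
\]
uniformly on $[0,T]$, in $L^q$. The factor $\eps^{n-\vartheta}$ equals $1$ at the right endpoint and tends to $0$ otherwise. The map $y\mapsto(J_ty)_{t\le T}$ is continuous, so $JG^N$ converges weakly to $JG$. Slutsky's lemma gives (ii).
\end{proof}

\section{Conclusion}

The bias and variance terms of the neural actor-critic algorithm both describe the response of one finite dimensional ODE to a small change in its initial condition. The rescaled higher kernels start at powers of $N^{\beta-1}$ and produce the bias. The outputs start at order $N^{\frac12-\beta}$ and produce the Gaussian term. The sampling noise has order $N^{-1/2}$ and is negligible for every $\beta<1$. Our estimates concern a fixed horizon $T$. The behavior of $Y_t^{(0)}$ as $t\to\infty$ is a separate question, studied in \cite{LSW,GSS}.

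\appendix
\section{Necessity of the Smoothness Assumption}\label{sec:example}

\begin{proposition}\label{prop:example}
Let $n\ge2$ and $\beta\in\left(\frac{2n-1}{2n},\frac{2n+1}{2n+2}\right]$. There is a model satisfying Assumptions \ref{as:mdp} and \ref{as:init}, with bounded initial parameters and $\sigma\in C_b^n$, such that the sequence $\delta^{-1}\big(Q_t^N-\sum_{m<n}\eps^ma_m\big)$ is not tight for any $t>0$ and any constants $a_0,\dots,a_{n-1}$.
\end{proposition}

\begin{proof}
Choose $\kappa$ with $n-1<\kappa<\vartheta$, where $\delta=\eps^\vartheta$ as above. Then $\delta$, $\eps^n$ and $1/N$ are all $o(\eps^\kappa)$. Let $\sigma$ be odd, compactly supported, smooth away from $0$, and equal to $w+w|w|^\kappa$ near $0$. Then $\sigma\in C_b^n$.

Take the single state-action pair $\xi=(1,0)$, with $r=\gamma=\frac12$ and $\alpha=2$, so that $H_k^Q=1-Q_k$. Let $C_0^i=\pm1$ with equal probabilities, and let all other initial parameters vanish. Since $\sigma$ is odd, $(C_k^i,W_k^i\cdot\xi)=C_0^i\,(c_k,w_k)$, where $(c_0,w_0)=(1,0)$ and
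\[
(c_{k+1},w_{k+1})=(c_k,w_k)+\frac\eps N(1-Q_k)\big(\sigma(w_k),\,c_k\sigma'(w_k)\big),\qquad \eps Q_k=c_k\sigma(w_k).
\]
In particular $Q_k$ is deterministic. Lemmas \ref{lem:apriori} and \ref{lem:prelimit} apply with $1$ in place of $n$, since $\sigma\in C_b^2$. They give $Q_k=O(1)$, $c_k=1+O(\eps)$, $w_k=O(\eps)$ and
\begin{equation}\label{eq:exstep}
Q_{k+1}-Q_k=\frac1N\big(\sigma(w_k)^2+c_k^2\sigma'(w_k)^2\big)(1-Q_k)+O(N^{-2}).
\end{equation}

We express the kernel in \eqref{eq:exstep} through $Q_k$. All error terms are uniform in $k\le NT$. One step changes $c_k^2-\sigma(w_k)^2$ by
\[
\frac{2\eps}N(1-Q_k)\,c_k\sigma(w_k)\big(1-\sigma'(w_k)^2\big)+O(N^{-2})=\frac{o(\eps^\kappa)}N .
\]
Hence $c_k^2-\sigma(w_k)^2=1+o(\eps^\kappa)$. Together with $c_k\sigma(w_k)=\eps Q_k$, this gives
\[
c_k^2+\sigma(w_k)^2=\sqrt{1+4\eps^2Q_k^2}+o(\eps^\kappa).
\]
Also $w_k=\eps Q_k+o(\eps)$, so
\[
c_k^2\big(\sigma'(w_k)^2-1\big)=2(\kappa+1)\eps^\kappa|Q_k|^\kappa+o(\eps^\kappa).
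\]
The kernel is the sum of the last two displays. Let $X_t(\tau,\lambda)$ solve
\[
\dot X=\big(\sqrt{1+4\tau^2X^2}+\lambda|X|^\kappa\big)(1-X),\qquad X_0=0 .
\]
For $(\tau,\lambda)$ near the origin, this solution stays in $[0,1]$, and it is $C^1$ in $(\tau,\lambda)$ because $\kappa>1$. By \eqref{eq:exstep} and Gr\"onwall's inequality,
\[
Q_t^N=X_t\big(\eps,2(\kappa+1)\eps^\kappa\big)+o(\eps^\kappa)=X_t(\eps,0)+2(\kappa+1)\,d_t\,\eps^\kappa+o(\eps^\kappa),
\]
where $d_t=\partial_\lambda X_t(0,0)$. Linearizing around $X_t(0,0)=1-e^{-t}$ gives
\[
d_t=e^{-t}\int_0^t(1-e^{-s})^\kappa\,ds>0 .
\]
The function $X_t(\cdot,0)$ is smooth, so $X_t(\eps,0)$ is a polynomial in $\eps$ of degree less than $n$, up to $o(\eps^\kappa)$. No polynomial of degree at most $n-1<\kappa$ can cancel a nonzero multiple of $\eps^\kappa$. Thus $|Q_t^N-\sum_{m<n}\eps^ma_m|\ge d_t\eps^\kappa$ for large $N$, while $\eps^\kappa/\delta\to\infty$.
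\end{proof}

Replacing $(\sigma,\alpha)$ by $(\sigma/R,R^2\alpha)$ in this example only replaces $\eps$ by $R\eps$. So $\sigma$ and its first $n$ derivatives may also be taken bounded by $1$. For $n\ge3$, the example then meets all the assumptions of \cite{GSS}.

\end{document}
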